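# OPTIMAL-ORDER ZERO-FINDING METHODS USING DERIVATIVES OF MIXED ORDERS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multipoint iterations without memory for a simple zero of a smooth real function. For $m\ge1$, Brent obtained order $m+2n+1$ from $f,f',\dots,f^{(m)}$ at one point and $n$ values of a single derivative $f^{(k)}$, where $0<k\le m+1$. We obtain the same order from $n$ derivatives of arbitrary positive orders, provided that whenever an order $k>m+1$ occurs, so does $k-1$. In particular, for every $\nu\ge2$ there is a real method of order $2\nu$ using $f(x_0),f'(x_0),f''(y_1),\dots,f^{(\nu)}(y_{\nu-1})$.

More generally, let the $i$-th evaluation consist of $r_i$ consecutive derivatives of prescribed positive orders. No deterministic method evaluating at real points has order above $m+1+2\sum\lceil r_i/2\rceil$. This order is attained under either of two explicit conditions, one of which holds whenever every evaluation begins with a derivative of order at most $m+1$. The construction rests on an existence theorem for Gaussian quadrature rules with Birkhoff data satisfying a Pólya-type condition.

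## 1. Introduction

Jarratt [10] found a fourth-order iteration which needs one value of $f$ and two of $f'$. Brent [4, Theorem 4.1] showed that $f(x_0),\dots,f^{(m)}(x_0)$, together with $n$ values of $f^{(k)}$, give order $m+2n+1$ if $m>0$ and $0<k\le m+1$. Woźniakowski and Meersman proved this order optimal for these data (see [4, Section 5] and [13]). For unrestricted data, Colbrook [7] has proved the Kung–Traub conjecture that $\nu$ evaluations give order at most $2^{\nu-1}$. That bound does not determine what can be done with one function value and a prescribed list of derivatives.

Brent's theorem requires the same derivative, and only that derivative, at each new point. He gave isolated methods of other kinds and asked how they generalize [4, Section 7], [5]. One of them has order six and uses $f(x_0),f'(x_0),f''(y_1),f'''(y_2)$. He asked in [5] whether real "Abel–Gončarov" methods of this kind exist with every even order.

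Our main result (Theorem 4.1) allows both the orders of the derivatives and their number to vary from point to point, subject to condition (A) or (B) of Section 2. It contains Brent's theorem, covers every mixture of orders in his range $0<k\le m+1$, and answers the Abel–Gončarov question affirmatively. The resulting order is optimal among real methods (Theorem 5.1), and the bound on $m$ in (B) cannot in general be weakened (Theorem 5.2). For data satisfying neither condition we prove only an upper bound.

We retain Brent's idea of starting from a Gaussian rule and moving the unused nodes as the estimate of the zero improves. His orthogonal polynomials are not available for mixed orders, so Section 3 constructs the rules by other means.

Gaussian rules with multiple nodes go back to Turán [15]; see also Barrow [2]. Rules with Birkhoff data were studied by Dyn [8] and Jetter [11]. The closest existence theorems known to us, due to Dyn and Jetter [9] and Bojanov and Nikolov [3], concern "pyramidal" data, in which the orders at neighbouring nodes have no gaps between them. Theorem 3.1 permits gaps. Corollary 3.1 limits the extent to which the nodes can then be out of order, which is what makes the adjustment of nodes possible.

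The methods are described in Section 2 and analysed in Section 4. Upper bounds are proved in Section 5, and some special cases are collected in Section 6.

## 2. The methods

A *pattern* consists of integers $m\ge1$, $n\ge1$ and pairs $(k_i,r_i)$ of positive integers, with $k_1\le\dots\le k_n$. To *evaluate block $i$ at $y$* is to obtain
$$f^{(k_i)}(y),\ f^{(k_i+1)}(y),\ \dots,\ f^{(k_i+r_i-1)}(y).$$

A *method* for the pattern is a deterministic procedure which receives $x_0$ and $f(x_0),\dots,f^{(m)}(x_0)$, evaluates each block at most once at a real point, and returns $x_1$. The points, and the sequence in which the blocks are taken, may depend on the values already obtained. The method has *order at least $\tau$* if, for every $f\in C^\infty(\mathbb R)$ with a simple zero $\zeta$, it is defined for $x_0$ near $\zeta$ and $x_1-\zeta=O(|x_0-\zeta|^\tau)$. The constant may depend on $f$.

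Put
$$s_i=2\lceil r_i/2\rceil,\qquad \rho_i=m+1+s_1+\dots+s_i,\qquad \rho=\rho_n. \tag{2.1}$$
The pattern is *admissible* if $k_i\le\rho_{i-1}$ for all $i$. We construct methods of order $\rho$ under either of the following conditions.

**(A)** For each $i$, either $k_i\le m+1$, or $i>1$ and $k_i<k_{i-1}+s_{i-1}$.

**(B)** The pattern is admissible and $s_2+\dots+s_n<m$.

Condition (A) implies admissibility, by induction on $i$. Discarding the last derivative of a block of even length does not change $s_i$. We therefore assume that all $r_i$ are odd, so that $s_i=r_i+1$, until the end of Section 4.

### The constants of a method

Consider the functional
$$Q_u(F)=\sum_{j=0}^m c_jF^{(j)}(0)+\sum_{i=1}^n\ \sum_{j=k_i}^{k_i+r_i-1}c_{ij}F^{(j)}(\alpha_i), \tag{2.2}$$
where $u\in\mathbb R^\rho$ is the vector of all coefficients and nodes. Write $\alpha_i(u)$ for the $i$-th node, and let
$$R_j(u)=1-Q_u(t^j),\qquad R^{[i]}=(R_0,\dots,R_{\rho-m-i}).$$
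Lemma 4.3 will supply the following objects, which depend only on the pattern.

**(C1)** A vector $u^*$, with nodes in $(0,1)$, such that $R_j(u^*)=0$ for $0\le j<\rho$.

**(C2)** Distinct block indices $b_1,\dots,b_l$, and integers $D_0=m+1,D_1,\dots,D_l$ such that $m+1+i\le D_i\le\rho$ and $2D_l-1\ge\rho$. We write $S_i=\{b_1,\dots,b_i\}$.

**(C3)** For $1\le i\le l$, a selection of $D_i$ of the data at $0$ and in the blocks of $S_i$. At the nodes of $u^*$, the selected data determine a polynomial of degree less than $D_i$ uniquely.

**(C4)** For $1\le i\le l$, a right inverse $H_i$ of the Jacobian matrix of $R^{[i]}$ at $u^*$. The rows of $H_i$ corresponding to the nodes $\alpha_h$, $h\in S_i$, are zero.

### One iteration

For a polynomial $p$, let $\operatorname{root}(p)$ be the result of $\rho$ steps $z\leftarrow z-p(z)/f'(x_0)$, starting from $z=x_0$.

1. Evaluate $f(x_0),\dots,f^{(m)}(x_0)$. If $f(x_0)=0$, return $x_0$. Otherwise let $p_0$ be the Taylor polynomial formed from these data, and put $z_0=\operatorname{root}(p_0)$ and $u_0=u^*$.
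2. Perform steps 3 to 5 for $i=1,\dots,l$.
3. Evaluate block $b_i$ at $y_{b_i}=x_0+\alpha_{b_i}(u_{i-1})(z_{i-1}-x_0)$.
4. Let $p_i$, of degree less than $D_i$, agree with $f$ in the data selected in (C3), taken at $x_0$ and the points $y_h$. Put $z_i=\operatorname{root}(p_i)$.
5. Form $u$ from $u_{i-1}$ by multiplying each node $\alpha_h$, $h\in S_i$, by $(z_{i-1}-x_0)/(z_i-x_0)$. Then perform
$$u\leftarrow u-H_i\big(R^{[i]}(u)-R^{[i]}(u_{i-1})\big) \tag{2.3}$$
$\rho$ times, and call the result $u_i$.
6. Evaluate each block $h\notin S_l$ at $y_h=x_0+\alpha_h(u_l)(z_l-x_0)$.
7. Compute $v=Q_{u_l}(F)$, where $F(t)=f(x_0+t(z_l-x_0))$. Return
$$x_1=\operatorname{root}\big(p_l+v-p_l(z_l)\big).$$

### Comments

By (C4), the correction (2.3) does not move a node which has already been used. Hence
$$y_h=x_0+\alpha_h(u_i)(z_i-x_0)\qquad(h\in S_i), \tag{2.4}$$
so step 7 needs no further evaluations. Once the constants are known, an iteration takes a fixed number of rational operations. The sequence $b_1,\dots,b_l$ is determined by the construction and need not be increasing.

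## 3. Some results on Gaussian quadrature

In this section $\mu\ge0$, $n\ge0$ and $0\le\kappa_1\le\dots\le\kappa_n$ are integers, the $r_i$ are odd and positive, $s_i=r_i+1$, and $d=\mu+s_1+\dots+s_n$. We assume the Pólya-type condition
$$\kappa_i\le\mu+s_1+\dots+s_{i-1}\qquad(1\le i\le n). \tag{3.1}$$
Blocks $h<i$ are said to *overlap* if $\kappa_i<\kappa_h+s_h$. The results will be applied to the derivative of a polynomial, with $\mu=m$, $\kappa_i=k_i-1$ and $d=\rho-1$.

The first lemma is a form of the theorem of Atkinson and Sharma [1]. We include a proof by the Budan–Fourier count.

**LEMMA 3.1.** *Let $\alpha_1,\dots,\alpha_n$ be real and nonzero, and let overlapping blocks have different nodes. Suppose that a real polynomial $g\ne0$ satisfies*
$$g^{(j)}(0)=0\quad(j<\mu),\qquad g^{(j)}(\alpha_i)=0\quad(\kappa_i\le j<\kappa_i+s_i,\ 1\le i\le n). \tag{3.2}$$
*Then $\deg g\ge d$. If $\deg g=d$, then $g$ changes sign nowhere, except possibly at $0$.*

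**PROOF.** Let $e=\deg g$. The number of sign changes in $g(x),\dots,g^{(e)}(x)$ falls from $e$ to $0$ as $x$ traverses the real line. If $g^{(j)}(a)=0$, then $g^{(j)}g^{(j+1)}$ passes from negative to positive at $a$.

Consider a maximal run of $L$ consecutive derivatives vanishing at $a$. If it begins with $g$, it causes a loss of $L$ sign changes. Otherwise it lies between two nonzero terms, so the loss is even and at least $L-1$. In both cases the loss is at least $2\lfloor L/2\rfloor$.

Let $J$ be the number of indices with $\kappa_i\le e$. For these indices $\kappa_i+s_i\le e$, since $g^{(e)}$ has no zeros. The ranges in (3.2) which belong to a common node are disjoint and of even length. Adding the losses gives
$$e\ge\mu+s_1+\dots+s_J.$$
If $J<n$, then (3.1) gives $\kappa_{J+1}\le e$, a contradiction. Thus $e\ge d$. A zero $a\ne0$ of $g$ with odd multiplicity $L$ causes a loss greater than $2\lfloor L/2\rfloor$, and so forces $e>d$. ∎

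A *weight* is a continuous function $w$ on $[0,1]$ which is positive on $(0,1)$. A rule
$$Q(g)=\sum_{j<\mu}c_jg^{(j)}(0)+\sum_{i=1}^n\ \sum_{j=\kappa_i}^{\kappa_i+r_i-1}c_{ij}g^{(j)}(\alpha_i),\qquad 0\le\alpha_i\le1, \tag{3.3}$$
is *Gaussian* for $w$ if $Q(g)=\int_0^1gw$ for all polynomials of degree less than $d$. This is a system of $d$ equations in the $d$ nodes and coefficients. We put $c_{ij}=0$ outside the indicated ranges.

We shall count sign changes among the Peano kernels of the rule. Such counts are standard for splines and monosplines, and have been used to bound their coefficients; see [12] and [14].

Let $w_0=w$ and $w_j(x)=\int_x^1w_{j-1}$. For any rule, define
$$K_j(x)=w_j(x)-\sum_{i:\,\alpha_i>x}\ \sum_{t<j}c_{it}\frac{(\alpha_i-x)^{j-1-t}}{(j-1-t)!}\qquad(0<x<1,\ 0\le j\le d). \tag{3.4}$$
Between nodes we have $K_j'=-K_{j-1}$, and $K_0=w>0$. By Rolle's theorem, each $K_j$ has finitely many zeros. For $j\ge1$,
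$$K_j(a+)-K_j(a-)=\sum_{\alpha_i=a}c_{i,j-1}\quad(0<a<1),\qquad K_j(1-)=-\sum_{\alpha_i=1}c_{i,j-1}. \tag{3.5}$$
For a Gaussian rule, exactness on $x^{j-1}$ shows that $K_j(0+)$ is the total coefficient of $g^{(j-1)}(0)$ in (3.3).

For $1\le j\le d$, let $\chi_j(x)=1$ if $K_{j-1}(x)K_j(x)<0$, and $\chi_j(x)=0$ otherwise. Apart from finitely many points, $\chi_j=1$ where $|K_j|$ increases and $\chi_j=0$ where it decreases. For $0<a<1$ put
$$\Delta_j(a)=\chi_j(a-)-\chi_j(a+).$$

Call an index $j$ *free* at $a$ if $\kappa_i<j\le\kappa_i+r_i$ for some $i$ with $\alpha_i=a$. If $j$ is not free, then $K_j$ is continuous at $a$. In that case call $j$ *firm* if $K_j(a)\ne0$, and *null* if $K_j(a)=0$. The index $0$ is always firm, and a null index has $\Delta_j=-1$.

A *segment* at $a$ is a range of integers $(p,q]$, where $p$ and $q$ are consecutive firm indices. It *contains* block $i$ if $\alpha_i=a$ and it contains $\kappa_i+1,\dots,\kappa_i+r_i$.

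**LEMMA 3.2.** *Every Gaussian rule has the following properties.*

*(a) All nodes lie in $(0,1)$, and $c_j>0$ for $j<\mu$.*

*(b) At every $a\in(0,1)$ the index $d$ is firm, and each segment $(p,q]$ is of one of three kinds:*

- *$q=p+1$ and $\Delta_q=0$;*
- *$q=p+2$, the index $p+1$ is null, and $\Delta_q=1$;*
- *it contains exactly one block $i$, it equals $(\kappa_i,\kappa_i+s_i]$, and $\Delta_j=1$ throughout.*

*(c) Overlapping blocks have different nodes, and $c_{i,\kappa_i+r_i-1}\ne0$ for all $i$.*

*(d) All coefficients have absolute value at most $2\max w$.*

*(e) The Jacobian matrix of the $d$ exactness equations is nonsingular.*

**PROOF.** Fix $a$. Suppose that a segment $(p,q]$ contains $Z$ null indices and $b$ blocks, and let $S$ be the sum of the $s_i$ over these blocks. There are at most $S-b$ free indices, so
$$\sum_{p<j\le q}\Delta_j\le S-b-Z+\Delta_q.$$
The left side is even, because $K_p$ and $K_q$ keep their signs near $a$. The right side is at most $S+1$, and $S$ is even. Thus the sum is at most $S$.

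If $b\ge1$, equality requires $b=1$, $Z=0$ and all $\Delta_j=1$. If $b=0$, it requires $Z=\Delta_q\in\{0,1\}$. So equality holds only for the three kinds in (b).

The index $d$ is never free, since $\kappa_i+s_i\le d$ by (3.1). If it is null, the indices above the last firm one contribute, in the same notation, at most $S-b-Z<S$.

Let $V=\sum_j\chi_j$. Summing over $a$ gives
$$V(0+)-V(1-)\le d-\mu-\sum_{\alpha_i\in\{0,1\}}s_i. \tag{3.6}$$
On the other hand, $K_j(0+)=0$ implies $\chi_j(0+)=1$, and $K_j(1-)=0$ implies $\chi_j(1-)=0$. The endpoint values found above therefore give
$$V(0+)-V(1-)\ge d-\mu-\sum_{\alpha_i\in\{0,1\}}r_i. \tag{3.7}$$
Since $r_i<s_i$, no node is an endpoint, and equality holds in all these estimates. This proves (b).

Equality also gives $\chi_j(0+)=0$ for $1\le j\le\mu$. These $K_j$ are thus positive and decreasing near $0$, so $c_{j-1}=K_j(0+)>0$. This proves (a).

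Overlapping blocks at a common node would lie in one segment, contrary to (b). Next, let $j=\kappa_i+r_i$. At $\alpha_i$ the index $j+1$ is firm and $\Delta_{j+1}=1$, so $K_j$ has opposite signs on the two sides. Since $\Delta_j=1$, the function $|K_j|$ increases on the left, and $K_j(\alpha_i-)\ne0$. Thus $K_j$ has a nonzero jump, and (c) follows from (3.5).

For (d), fix $j\ge1$. The points at which $j$ is free divide $(0,1)$ into intervals on which $K_j$ is continuous. At each end of such an interval $I$, either $K_j$ tends to zero or $|K_j|$ increases towards that end. This follows from (b) and the endpoint behaviour just found.

If $\inf_I|K_j|$ were positive, it would be attained at an interior point. There $j$ would be firm with $\Delta_j=-1$, which (b) excludes. Hence $\inf_I|K_j|=0$, and integration gives $\sup|K_j|\le\sup|K_{j-1}|$. All kernels are therefore bounded by $\max w$. Each coefficient is a jump or an endpoint value of a kernel, so (d) holds.

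Finally, if the Jacobian were singular, there would be a polynomial $g\ne0$ of degree less than $d$ for which all partial derivatives of $Q(g)$ vanish. Differentiating with respect to the coefficients gives all of (3.2) except the equations $g^{(\kappa_i+r_i)}(\alpha_i)=0$. Differentiating with respect to the nodes gives these too, by (c). This contradicts Lemma 3.1. ∎

Call a rule with nodes in $(0,1)$ *ordered* if
$$\alpha_h<\alpha_i\quad\text{whenever blocks }h<i\text{ overlap}, \tag{3.8}$$
$$K_{\kappa_i}(x)>0\quad\text{for }\alpha_i\le x<1,\ 1\le i\le n. \tag{3.9}$$
Under (3.8), the index $\kappa_i$ is not free anywhere in $[\alpha_i,1)$. On that interval, (3.4) for $K_{\kappa_i}$ involves only truncated powers of positive degree. Thus $K_{\kappa_i}(x)$ depends continuously on $x\ge\alpha_i$, the rule and $w$ (in the uniform norm). To the right of all nodes it equals $w_{\kappa_i}$, which is positive. It follows by compactness that an ordered rule stays ordered under small changes of its nodes, its coefficients and the weight.

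**THEOREM 3.1.** *If the $r_i$ are odd and (3.1) holds, then every weight has an ordered Gaussian rule.*

**PROOF.** We use induction on $n$. If $n=0$, take $c_j=\int_0^1x^jw(x)\,dx/j!$.

Let $n>0$. Taylor's formula gives
$$\int_0^1gw=\sum_{j<\kappa_1}w_{j+1}(0)g^{(j)}(0)+\int_0^1g^{(\kappa_1)}w_{\kappa_1}.$$
Since $\kappa_1\le\mu$, we may replace $g$ by $g^{(\kappa_1)}$ and $w$ by $w_{\kappa_1}$, and subtract $\kappa_1$ from $\mu$ and all $\kappa_i$. This preserves (3.1) and only shifts the indices of the kernels. So assume $\kappa_1=0$.

*An ordered Gaussian rule for one weight.* Put $\nu=\mu+r_1$. Delete block $1$ and replace $\mu$ by $\mu+s_1=\nu+1$. This preserves (3.1) and $d$. By induction the reduced problem has an ordered Gaussian rule for $w$. Its coefficient $c_\nu$ is positive, by Lemma 3.2(a).

Let $t_0,\dots,t_{\nu-1}$ consist of $\mu$ zeros followed by $r_1$ ones. Let $\phi$ be a continuous probability density supported in $[1/3,2/3]$. Using divided differences, put
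$$\ell_j(g)=j!\,g[\varepsilon t_0,\dots,\varepsilon t_j]\quad(j<\nu),\qquad
\ell_\nu(g)=\nu!\int g[\varepsilon t_0,\dots,\varepsilon t_{\nu-1},\varepsilon t]\,\phi(t)\,dt.$$
For a polynomial $g$, each $\ell_j(g)$ is a polynomial in $\varepsilon$, equal to $g^{(j)}(0)$ at $\varepsilon=0$. By Lemma 3.2(e) and the implicit function theorem, for small $\varepsilon>0$ there are slightly changed nodes and coefficients such that
$$\int_0^1gw=\sum_{j\le\nu}c_j\ell_j(g)+\sum_{i\ge2}\sum_jc_{ij}g^{(j)}(\alpha_i)\qquad(\deg g<d). \tag{3.10}$$
We may assume that $c_\nu>0$, that $\varepsilon<\alpha_i<1$ for $i\ge2$, and that blocks $2,\dots,n$ still satisfy (3.8) and (3.9).

In the divided difference defining $\ell_\nu$, the coefficient of $g(\varepsilon t)$ is
$$\varepsilon^{-\nu}t^{-\mu}(t-1)^{-r_1}.$$
This is negative, because $r_1$ is odd. All other terms in the $\ell_j$ are multiples of $g^{(j)}(0)$ with $j<\mu$, or of $g^{(j)}(\varepsilon)$ with $j<r_1$.

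Move the terms in $g(\varepsilon t)$ to the left of (3.10). The result is a Gaussian rule of the original form, with $\alpha_1=\varepsilon$, for a weight $w+\psi$. Here $\psi\ge0$ is continuous and supported in $(0,\varepsilon)$. This rule is ordered: $\alpha_1$ is the least node, $K_0>0$, and neither block $1$ nor $\psi$ affects (3.4) for $x>\varepsilon$.

*Continuation to $w$.* Let $\Theta$ be the set of $\theta\in[0,1]$ for which $w+\theta\psi$ has an ordered Gaussian rule. Then $1\in\Theta$. The set $\Theta$ is open, by Lemma 3.2(e) and the remark before the theorem.

To see that it is closed, take a convergent sequence in $\Theta$. By Lemma 3.2(d), a subsequence of the corresponding rules converges. The limit is Gaussian for the limiting weight. By Lemma 3.2(a) and (c), its nodes are interior and satisfy (3.8). By continuity, $K_{\kappa_i}\ge0$ on $[\alpha_i,1)$.

Lemma 3.2(b) shows that $\kappa_i$ is firm at $\alpha_i$. If it were null at some $a>\alpha_i$, then $\kappa_i-1$ would be firm there, and $K_{\kappa_i}$ would change sign. So (3.9) holds. Thus $\Theta$ is closed, and $0\in\Theta$. ∎

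The nodes of an ordered rule need not increase with $i$. The following corollary bounds the total length of any run of misplaced blocks.

**COROLLARY 3.1.** *In an ordered Gaussian rule, suppose that $h<i$ and that $\alpha_t\ge\alpha_i$ for $h\le t<i$. Then*
$$s_h+\dots+s_{i-1}\le\kappa_i-\kappa_h.$$

**PROOF.** By (3.8), none of the blocks $h,\dots,i-1$ overlaps block $i$. Their segments therefore lie in $(\kappa_h,\kappa_i]$. Put
$$W(x)=\sum_{\kappa_h<j\le\kappa_i}\chi_j(x).$$
At every $a\in[\alpha_i,1)$ the index $\kappa_i$ is firm. So $(\kappa_h,\kappa_i]$ consists of whole segments and possibly the upper part of one more. By Lemma 3.2(b), each of these contributes a nonnegative amount to $W(a-)-W(a+)$, and the segment of block $t$ contributes $s_t$. Since $W(1-)=0$,
$$s_h+\dots+s_{i-1}\le W(\alpha_i-)\le\kappa_i-\kappa_h.\qquad∎$$

## 4. Order of convergence

We return to the notation of Section 2 and assume (A) or (B). Apply Theorem 3.1, with $w=1$, $\mu=m$ and $\kappa_i=k_i-1$, to the integral in
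$$F(1)=F(0)+\int_0^1F'.$$
This gives a vector $u^*$ satisfying (C1), in which the last coefficient of every block is nonzero. In the next three lemmas $\alpha_i$ means $\alpha_i(u^*)$.

**LEMMA 4.1.** *There is a nonempty set $G\subseteq\{1,\dots,n\}$ with the following properties, where $\sigma=\sum_{i\notin G}s_i$.*

*(i) The nodes $\alpha_i$, $i\in G$, increase strictly with $i$.*

*(ii) For $i\in G$ we have $k_i\le m+1+\sum_{h\in G,\,h<i}r_h$.*

*(iii) Either $\sigma<m$, or $\sigma=m$ and $k_h\le m+1$ for some $h\notin G$.*

**PROOF.** Under (B), take $G=\{1\}$. Under (A), take
$$G=\{h:\alpha_h<\alpha_i\text{ for all }i>h\}.$$
Then $n\in G$, and (i) holds.

Suppose that $i\in G$ and $k_i>m+1$. By (A), blocks $i-1$ and $i$ overlap. Hence $\alpha_{i-1}<\alpha_i$ by (3.8), and so $i-1\in G$. Also $k_i\le k_{i-1}+r_{i-1}$. This proves (ii) by induction.

Let $h,\dots,i-1$ be a maximal run of indices outside $G$. Then $i\in G$, and the preceding paragraph shows that $k_i\le m+1$. The last index at which $\min_{t\ge h}\alpha_t$ is attained belongs to $G$, so by (i) it is $i$. Corollary 3.1 now gives
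$$s_h+\dots+s_{i-1}\le k_i-k_h.$$
The intervals $(k_h,k_i]$ belonging to different runs are disjoint and lie in $(1,m+1]$. Hence $\sigma\le m$. Every index $h$ outside $G$ has $k_h\le m+1$, so (iii) follows. ∎

**LEMMA 4.2.** *Let $t_i\in\{r_i,s_i\}$ for $i\in G$. Suppose that a real polynomial $P\ne0$ satisfies $P^{(j)}(0)=0$ for $j\le m$, and $P^{(j)}(\alpha_i)=0$ for $i\in G$ and $k_i\le j<k_i+t_i$. Then*
$$\deg P\ge m+1+\sum_{i\in G}t_i.$$

**PROOF.** Put $k_0=\alpha_0=0$ and $T_i=m+1+\sum_{h\in G,\,h\le i}t_h$. We claim, for $i\in\{0\}\cup G$, that $P^{(k_i)}$ is not identically zero and has at least $T_i-k_i$ zeros in $[0,\alpha_i]$, counted with multiplicity. The claim implies $\deg P\ge T_i$, and it is true for $i=0$.

Suppose it holds for $h$, and let $i$ be the next member of $G$. By Lemma 4.1(ii),
$$k_h\le k_i\le T_h\le\deg P.$$
Thus $P^{(k_i)}\ne0$. By Rolle's theorem it has at least $T_h-k_i$ zeros in $[0,\alpha_h]$, and it has $t_i$ more at $\alpha_i>\alpha_h$. ∎

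**LEMMA 4.3.** *There are objects satisfying (C2), (C3) and (C4).*

**PROOF.** For a set $S$ of blocks, consider the nonzero polynomials whose data at $0$ and in the blocks of $S$ vanish. Let $D(S)$ be their least degree. Counting conditions gives $D(S)\le\rho$, and clearly $D(\emptyset)=m+1$.

The polynomial of least degree is unique up to a factor, since otherwise leading terms could be cancelled. Hence $D$ increases when we add a block which does not vanish on that polynomial.

Put $N=m+1+\sum_{i\in G}r_i$. If $D(S)<N$, Lemma 4.2 shows that $G$ contains such a block. Starting from $S_0=\emptyset$, add such blocks $b_1,b_2,\dots$ until $D(S_l)\ge N$. There is one exception: if $\sigma=m$, choose $b_1\notin G$ with $k_{b_1}\le m+1$. This block does not vanish on $t^{m+1}$, so it too increases $D$.

Let $D_i=D(S_i)$. Then $D_i\ge m+1+i$, and
$$2D_l-1\ge2N-1\ge N+m+|G|\ge N+\sigma+|G|=\rho.$$
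This proves (C2). The data at $0$ and in $S_i$ have rank $D_i$ on polynomials of degree less than $D_i$, which gives (C3).

For (C4), delete from the Jacobian of $R^{[i]}$ the columns belonging to the nodes in $S_i$. We must show that the rows remain independent.

A dependence gives a polynomial $P\ne0$, of degree at most $\rho-m-i$, for which the remaining partial derivatives of $Q_u(P)$ vanish at $u^*$. Thus all data of $P$ in (2.2) vanish. Since the last coefficient of each block is nonzero, also $P^{(k_h+r_h)}(\alpha_h)=0$ for $h\notin S_i$. Lemma 4.2 gives
$$\deg P\ge\rho-\sigma-|G\cap S_i|.$$
Either $\sigma\le m-1$, or $\sigma=m$ and $|G\cap S_i|\le i-1$. In both cases $\deg P\ge\rho-m-i+1$, a contradiction. ∎

We can now prove the main result.

**THEOREM 4.1.** *Suppose that the pattern satisfies (A) or (B), and that $f$ has $\rho$ continuous derivatives near a simple zero $\zeta$. Then the method of Section 2 is defined for $x_0$ sufficiently close to $\zeta$, and*
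$$x_1=\zeta+O(|x_0-\zeta|^\rho),\qquad \rho=m+1+2\sum_{i=1}^n\lceil r_i/2\rceil.$$

**PROOF.** We may assume that $\delta=|x_0-\zeta|>0$. Let $I=[\zeta-\delta,\zeta+\delta]$. We first note that, for $2\le D\le\rho$,
$$p(\zeta)=O(\delta^D)\ \text{ and }\ p'=f'(x_0)+O(\delta)\text{ on }I
\quad\Longrightarrow\quad \operatorname{root}(p)=\zeta+O(\delta^D). \tag{4.1}$$
Indeed, each step replaces an error $e$ by $O(\delta|e|)+O(\delta^D)$, and the iterates remain in $I$.

We prove by induction on $i$ that
$$p_i-f=O(\delta^{D_i}),\quad p_i'-f'=O(\delta^{D_i-1})\ \text{ on }I,\qquad z_i=\zeta+O(\delta^{D_i}), \tag{4.2}$$
$$u_i=u^*+O(\delta),\qquad R_j(u_i)=O(\delta^{\rho-j})\quad(0\le j<\rho). \tag{4.3}$$
For $i=0$ these follow from Taylor's theorem, (4.1) and (C1).

Suppose they hold for $i-1$, and put $\lambda=z_{i-1}-x_0$, so that $|\lambda|=\delta+O(\delta^2)$. In the variable $t=(x-x_0)/\lambda$, the blocks of $S_i$ have been evaluated at the corresponding nodes of $u_{i-1}$, by (2.4) and step 3. By (C3) and (4.3), the interpolation matrix for step 4 has a bounded inverse in this variable.

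Subtract from $f(x_0+\lambda t)$ its Taylor polynomial of degree $D_i-1$. The remainder and its derivatives of order at most $\rho$ are $O(\delta^{D_i})$ for bounded $t$. Its interpolant therefore has coefficients $O(\delta^{D_i})$. This gives the first two estimates in (4.2), and (4.1) gives the third.

Put $q=m+i-1\ge1$. Since $z_i-z_{i-1}=O(\delta^{m+i})$, the scaling in step 5 changes $u_{i-1}$ by $O(\delta^q)$. So the defect
$$e=R^{[i]}(u)-R^{[i]}(u_{i-1})$$
is initially $O(\delta^q)$. While $u=u^*+O(\delta)$, the Jacobian of $R^{[i]}$ at $u$, multiplied on the right by $H_i$, differs from the identity by $O(\delta)$. Each correction (2.3) therefore moves $u$ by $O(|e|)$ and leaves a defect $O(\delta|e|)$. It follows that
$$u_i-u_{i-1}=O(\delta^q),\qquad R_j(u_i)-R_j(u_{i-1})=O(\delta^\rho)\quad(j<\rho-q).$$
For $j\ge\rho-q$, the change in $R_j$ is $O(\delta^q)$, and hence $O(\delta^{\rho-j})$. This proves (4.3) and completes the induction.

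The function $F$ of step 7 has Taylor coefficients $a_j=O(\delta^j)$. Its remainder after degree $\rho-1$, and all derivatives of that remainder occurring in (2.2), are $O(\delta^\rho)$. By (4.3),
$$f(z_l)-v=\sum_{j<\rho}a_jR_j(u_l)+O(\delta^\rho)=O(\delta^\rho).$$
Let $p=p_l+v-p_l(z_l)$. By (4.2) and (C2),
$$p(\zeta)=v-f(z_l)+\int_{z_l}^{\zeta}(p_l'-f')=O(\delta^\rho)+O(\delta^{2D_l-1})=O(\delta^\rho).$$
The theorem follows from (4.1) with $D=\rho$. ∎

## 5. Optimality of the order

In this section the pattern is arbitrary, and the $r_i$ may be even. Let $J\in\{0,\dots,n\}$ be the largest index such that $k_i\le\rho_{i-1}$ for all $i\le J$. For an admissible pattern, $\rho_J=\rho$.

**LEMMA 5.1.** *For any real $x_0,y_1,\dots,y_n$ there is a polynomial*
$$P(x)=\sum_{j\le\rho_J}a_j(x-x_0)^j,\qquad\sum_j|a_j|=1,$$
*whose data at $x_0$ vanish, whose $i$-th block vanishes at $y_i$ for all $i$, and which satisfies*
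$$|P(x_0+\delta)|\ge c\,\delta^{\rho_J}\qquad(0<\delta\le1).$$
*Here $c>0$ depends only on $\rho_J$.*

**PROOF.** Take $x_0=0$, and suppose first that the $y_i$ are distinct and nonzero. Consider (3.2) for the first $J$ blocks, with $\mu=m$, $\kappa_i=k_i-1$, $\alpha_i=y_i$ and $s_i$ as in (2.1). These are $\rho_J-1$ homogeneous conditions, so they have a solution $g\ne0$ of degree at most $\rho_J-1$.

By Lemma 3.1, $P(x)=\int_0^xg$ is monotone on $[0,\infty)$. Its data at $0$ and its first $J$ blocks vanish. The other blocks vanish because $k_i>\rho_J$ for $i>J$. Normalize $P$ as stated. For arbitrary $y_i$, a limit of such normalized polynomials has the same properties.

Since $P(0)=0$, monotonicity and the equivalence of norms give
$$|P(\delta)|=\max_{0\le t\le1}|P(\delta t)|\ge c\sum_j|a_j|\delta^j\ge c\,\delta^{\rho_J}.\qquad∎$$

The passage from this estimate to a single unfavourable function follows the scheme of Brent, Winograd and Wolfe [6], also used by Colbrook [7].

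**THEOREM 5.1.** *No method for the pattern has order greater than $\rho_J$. In particular, under (A) or (B) the maximal order is exactly $\rho$.*

**PROOF.** Fix a method and $\tau>\rho_J$. By extending its rules arbitrarily, we may suppose that the method is defined for all data and evaluates every block. Call $f\in C^\infty(\mathbb R)$ *tame* if $\sup|f'-1|<1/2$.

Let $f$ be tame with zero $\zeta$, let $X$ be a finite set not containing $\zeta$, and let an integer $\nu\ge1$ and $\varepsilon>0$ be given. We claim that there are a point $x_0$ and a tame $\tilde f$, with zero $\tilde\zeta$, such that:

- $\tilde f=f$ near $X$, and $\|\tilde f-f\|_{C^\nu}<\varepsilon$;
- $\tilde\zeta$ is neither in $X$ nor among the points used when the method is applied to $\tilde f$ at $x_0$;
- the output $x_1$ of that application satisfies
$$0<|x_0-\tilde\zeta|<1/\nu,\qquad |x_1-\tilde\zeta|>\nu|x_0-\tilde\zeta|^\tau. \tag{5.1}$$

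Choose $n+1$ smooth cutoff functions, with compact supports disjoint from $X$, which equal $1$ on an interval $I$ centred at $\zeta$ and whose derivatives have pairwise disjoint supports. Given any $n$ points, one of these cutoffs is locally constant at all of them.

Choose $\eta>0$ so small that $f+\theta\omega P$ is tame and within $\varepsilon$ of $f$ in $C^\nu$ whenever $0\le\theta\le\eta$, $\omega$ is one of the cutoffs, and $P$ is normalized as in Lemma 5.1 with $x_0\in I$.

Take $x_0=\zeta-\delta$, with $\delta>0$ small, and apply the method to $f$. For the resulting points $y_i$, choose $P$ by Lemma 5.1, and choose $\omega$ locally constant at these points. All the functions $f+\theta\omega P$ then give the same data and the same output $x_1$.

Their zeros $\zeta_\theta$ depend continuously on $\theta$. The bounds on the derivatives give
$$|\zeta_\theta-x_0|\le3\delta,\qquad|\zeta_\eta-\zeta|\ge\tfrac23\eta c\,\delta^{\rho_J}.$$
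So some $\zeta_\theta$ avoids $X\cup\{x_0,y_1,\dots,y_n\}$ and is at distance at least $\frac14\eta c\,\delta^{\rho_J}$ from $x_1$. As $\eta$ is independent of $\delta$ and $\tau>\rho_J$, the claim follows for small $\delta$.

Start with $f(x)=x$ and $X=\emptyset$, and apply the claim for $\nu=1,2,\dots$. After each stage, add to $X$ the points used, including $x_0$. Choose the successive $\varepsilon$ so small that the functions converge in every $C^k$ and the strict inequalities (5.1) of each stage hold for the limiting zero.

The limit is smooth and has derivative at least $1/2$. At the points used in any stage, its derivatives agree with those of the function constructed at that stage, so the output is unchanged. By (5.1), the method does not have order $\tau$. ∎

Admissibility is thus necessary for order $\rho$. The next theorem shows that it is not sufficient.

**THEOREM 5.2.** *Let $r_i=1$ and $k_i=m+2i-1$ for $1\le i\le n$. No method for this admissible pattern has order greater than $2m+2$. Consequently, order $\rho=m+2n+1$ is attainable if and only if $m\ge2n-1$, that is, if and only if (B) holds.*

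**PROOF.** We prove the claim in the preceding proof for $\tau>2m+2$, choosing $\eta$ small enough to allow two perturbations. Blocks $2,\dots,n$ vanish on polynomials of degree at most $m+2$.

Apply the method to $f$ at $x_0=\zeta-\delta$, and let $y$ be the point at which block $1$ is evaluated. Choose a cutoff $\omega$ which is locally constant at all the points used. Adding $\eta\,\omega(x)(x-x_0)^{m+1}$ to $f$ changes no value obtained before block $1$, so it leaves $y$ unchanged. It moves the zero by at least $\frac23\eta\delta^{m+1}$.

Put $b=x_0+(m+2)(y-x_0)$. One of these two functions, say $f^*$, has a zero $\zeta^*$ with
$$|\zeta^*-b|\ge\tfrac13\eta\delta^{m+1},\qquad \delta/3\le|\zeta^*-x_0|\le3\delta.$$
The normalized polynomial
$$P(x)=\frac{(x-x_0)^{m+1}(x-b)}{1+|b-x_0|}$$
satisfies $P^{(m+1)}(y)=0$, so all its data vanish. Considering separately $|b-x_0|\le1$ and $|b-x_0|>1$, we find that
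$$|P(\zeta^*)|\ge c'\delta^{2m+2}$$
for small $\delta$, where $c'>0$ is independent of $\delta$. The argument now proceeds as before, with $f^*$, this $P$, and a cutoff chosen for the points used on $f^*$.

Finally, $m+2n+1\le2m+2$ is equivalent to $m\ge2n-1$. In that case (B) holds and Theorem 4.1 applies. ∎

## 6. Some special cases

### One derivative at each point

If all $r_i=1$, condition (A) says that an order $k>m+1$ occurs only if $k-1$ occurs. Theorems 4.1 and 5.1 give the following.

**COROLLARY 6.1.** *Let $m\ge1$, and let $k_1,\dots,k_n$ be positive integers such that, whenever $k>m+1$ occurs among them, so does $k-1$. Among real methods using*
$$f(x_0),\dots,f^{(m)}(x_0),\qquad f^{(k_1)}(y_1),\dots,f^{(k_n)}(y_n),$$
*with the last $n$ evaluations made in a suitable sequence, the maximal order is $m+2n+1$.*

Brent's theorem is the existence statement for $k_1=\dots=k_n\le m+1$.

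### Abel–Gončarov methods

Take $m=1$, $n=\nu-1$ and $k_i=i+1$. For every $\nu\ge2$ we obtain a real method of the optimal order $2\nu$ which uses
$$f(x_0),\ f'(x_0),\ f''(y_1),\ \dots,\ f^{(\nu)}(y_{\nu-1}).$$
This answers the question in [5].

### Several derivatives at each point

Two questions in [4, Section 7] concern patterns satisfying (A).

The data $f,\dots,f^{(m)}$ at $x_0$ and $f',\dots,f^{(m)}$ at one further real point have maximal order $m+1+2\lceil m/2\rceil$. So order $2m+2$ is attainable exactly when $m$ is odd.

The data $f,f',f''$ at $x_0$ and $f',f''$ at $n\ge1$ further real points have maximal order $2n+3$. So order $3(n+1)$ is never attainable.

Brent notes that [5] and [13] contain results on these two questions. Our account of [13] follows [4], and we claim no priority for these two cases, or for the upper bound in other particular cases.

### Remaining patterns

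We have not determined the maximal order for all admissible patterns. By Theorem 5.2, it can be less than $\rho$ when both (A) and (B) fail. For single evaluations, we do not know whether $k_i\le m+i$ for all $i$ is always sufficient for order $m+2n+1$.
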